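\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\deltaopt}{\Delta_{\mathrm{opt}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Stability Arguments Survive Conditioning:\\ A Resampling Theorem and Deviation Bounds\\ Beyond Uniform Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stability bounds are proved by redrawing one observation, a step that is no longer available once the sample is conditioned on a rare event. We show how to restore it. Every distribution at Kullback--Leibler divergence $K$ from a finite product measure is a function of $n$ independent variables, such that redrawing the $j$-th variable produces an almost fresh $j$-th observation and changes $O(K+1)$ observations on average. Applied to the event on which an algorithm fails, this turns first and second moment stability arguments into high probability bounds. It follows that the sharp generalization bound for uniformly stable algorithms needs only a one-sided form of stability, and that the excess risk bound of Klochkov and Zhivotovskiy (NeurIPS, 2021) needs neither the Bernstein condition nor bounded losses. Our main application goes beyond uniform stability. Let $\varepsilon=\sqrt{\log(1/\delta)/n}$. For smooth convex Lipschitz losses on a bounded set, gradient descent run for time $\tau$ and empirical risk minimization with regularization $1/\tau$ have excess risk $O(1/\tau+\varepsilon+\tau\varepsilon^3)$ with probability $1-\delta$, in every dimension. Uniform stability gives $\tau\varepsilon^2$ for the last term. We also show that multi-pass stochastic gradient descent keeps a nearly optimal high probability rate for $n$ passes over the data.
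\end{abstract}

\section{Introduction}
A learning algorithm is stable if a change in one training example has little effect on its output. This idea was developed by Rogers and Wagner \cite{RW} and by Devroye and Wagner \cite{DW}. It is the main source of dimension-free guarantees for empirical risk minimization (ERM) in stochastic convex optimization, where uniform convergence fails \cite{SSSS}. Its uses rest on the fact that redrawing one example preserves the law of the sample, which leads to short proofs of bounds on first and second moments. Rare events are much harder to treat. Given such an event, the examples are dependent and cannot be redrawn one at a time.

Let $S=(X_1,\dots,X_n)$ consist of independent draws from a distribution $P$ on $\mathcal X$, and let an algorithm return $w_n=w_n(S)\in\mathcal W$. The loss $\ell(z,w)$ is bounded from below and integrable in $z$. We write
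\[
R(w)=\E\,\ell(X,w),\qquad R_n(w)=\frac1n\sum_{i=1}^n\ell(X_i,w),\qquad \deltaopt=R_n(w_n)-\inf_{w\in\mathcal W}R_n(w).
\]
The algorithm is \emph{uniformly $\gamma$-stable} \cite{BE} if replacing any one example changes $\ell(z,w_n)$ by at most $\gamma$, for every $z$ and every sample.

For this notion the passage to high probability took over twenty years. After the work of Bousquet and Elisseeff \cite{BE}, Feldman and Vondr\'ak \cite{FV18,FV19}, and Bousquet, Klochkov and Zhivotovskiy \cite{BKZ}, it was shown by Nguyen-Cung and Nguyen \cite{NN1} that, for losses in $[0,M]$ and with probability at least $1-\delta$,
\begin{equation}\label{eq:known}
R(w_n)-R_n(w_n)\lesssim\gamma\log\frac1\delta+M\sqrt{\frac1n\log\frac1\delta}.
\end{equation}
This is sharp \cite{Dew,NN2}. Klochkov and Zhivotovskiy \cite{KZ} showed that the second term can be avoided in excess risk bounds under a Bernstein condition with parameter $B$. In the form obtained in \cite{NN2}, which removes a factor $\log n$, their bound reads
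\begin{equation}\label{eq:kz}
R(w_n)-\inf_{\mathcal W}R\lesssim\deltaopt+\E\deltaopt+\Big(\gamma+\frac{M+B}{n}\Big)\log\frac1\delta .
\end{equation}

These results take the worst-case sensitivity of the algorithm as their input. An argument in expectation can use much more, such as the signs of the changes, or orthogonality between the effects of different examples. To keep such arguments at high confidence, one would need a positive answer to the following question.

\medskip
\emph{Can we still redraw a single observation after conditioning on an event of probability $\delta$?}
\medskip

We prove that we can, at the price of changing $O(\log(1/\delta))$ other observations on average.

\subsection{Main results}
For two vectors $x,y$ of length $n$, let $I=I(x,y)=\{i:x_i\ne y_i\}$. For a vector $Z=(Z_1,\dots,Z_n)$ of independent variables, let $Z^{(j)}$ be $Z$ with $Z_j$ replaced by an independent copy.

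\begin{theorem}[Resampling theorem]\label{th:main}
Let $\mu=P_1\otimes\dots\otimes P_n$ be a product of distributions on finite sets, and let $Q$ be any distribution with $K=\KL(Q\|\mu)<\infty$. There are independent random variables $Z_1,\dots,Z_n$ and a map $\Psi$ such that $Y=\Psi(Z)$ has law $Q$ and the vectors $Y^{(j)}=\Psi(Z^{(j)})$ have the following properties.
\begin{enumerate}
\item[(i)] There is a symmetric function $\nu\ge0$ such that, for all $j$ and all $x\ne y$,
\[
\Pr\big(Y=x,\ Y^{(j)}=y\big)=\nu(x,y)\,\one\{x_j\ne y_j\}.
\]
\item[(ii)] The redrawn observation is almost fresh:
\[
\sum_{j=1}^n\E\,\KL\big(\mathrm{Law}(Y_j^{(j)}\mid Y)\,\big\|\,P_j\big)\le K.
\]
\item[(iii)] Few observations change:
\[
\frac1n\sum_{j=1}^n\E\,\big|I(Y,Y^{(j)})\big|\le 8(K+1).
\]
More generally, if $a_i(x)\ge0$ and $\sum_ia_i(x)^2\le\Gamma$ on the support of $Q$, then
\[
\sum_{x\ne y}\nu(x,y)\Big(\sum_{i\in I(x,y)}a_i(x)\Big)^2\le8\Gamma(K+1).
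\]
\end{enumerate}
\end{theorem}

Conditioning $\mu$ on an event of probability $\delta$ gives $K=\ln(1/\delta)$, and nothing else is assumed about the event. Since the $Z_j$ are exactly independent, the Efron--Stein inequality and the orthogonal decompositions of product spaces remain available after conditioning. An argument in expectation therefore carries over if it tolerates the replacement of a group $I$ of examples at a cost quadratic in $|I|$. The restriction to finite sets is harmless, because symmetrization reduces all our applications to $\{-1,1\}^n$.

The classical transport inequality of Marton \cite{Marton} couples $\mu$ with $Q$ by changing $O(\sqrt{nK})$ coordinates, which is the best possible. Theorem~\ref{th:main} bounds the \emph{sensitivity} of a transport map instead, and this turns out not to depend on $n$. A related question, raised in \cite{BCS}, concerns bijections from a discrete cube onto a given set of density $1/2$. Boczkowski and Shinkar \cite{BS} obtain average sensitivity $O(\sqrt n)$ there. Our $Z_j$ are continuous, so we do not settle the question about bijections.

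Our second result comes from applying Theorem~\ref{th:main} to the standard first moment argument.

\begin{theorem}\label{th:stab}
Let $\delta\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $0\le\ell\le M$. Suppose that for all samples $s,s'$, with $I=I(s,s')$,
\begin{equation}\label{eq:onesided}
\sum_{i\in I}\Big(\ell(s_i',w_n(s))-\ell(s_i',w_n(s'))+\ell(s_i,w_n(s'))-\ell(s_i,w_n(s))\Big)\le2\gamma|I|^2 .
\end{equation}
Then, with probability at least $1-\delta$,
\[
R(w_n)-R_n(w_n)\le16\gamma\ln\frac e\delta+M\sqrt{\frac2n\ln\frac1\delta}.
\]
\item[(b)] If $w_n$ is uniformly $\gamma$-stable, then, with probability at least $1-\delta$,
\[
R(w_n)-\inf_{\mathcal W}R\le\deltaopt+\E\deltaopt+C\gamma\log\frac1\delta .
\]
\end{enumerate}
\end{theorem}

Uniform stability implies \eqref{eq:onesided}, so part (a) contains \eqref{eq:known}. Condition \eqref{eq:onesided} involves only the exchanged examples, and it bounds a signed sum from one side. The lower bounds of \cite{Dew,NN2} then show that the linear dependence on $K$ in Theorem~\ref{th:main}(iii) cannot be improved. Part (b) removes both the Bernstein condition and the boundedness assumption from \eqref{eq:kz}. Its extra ingredient is elementary and could also be combined with the moment inequality of \cite{NN1}: we compare $w_n$ with an independent copy of itself, not with a risk minimizer.

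The independence of the $Z_j$ is needed for our main application, in Section~\ref{sec:sco}. There a second moment argument gives high probability bounds that are polynomially better than those supplied by uniform stability.

\paragraph{Additional notation.}
The letters $c,C$ denote positive absolute constants, and $f\lesssim g$ means $f\le Cg$. We set $\log x=\max\{\ln x,1\}$. All functions are assumed measurable. For $\nu$ as in Theorem~\ref{th:main} we abbreviate $\nu[F]=\sum_{x\ne y}\nu(x,y)F(x,y)$.

\section{Stochastic convex optimization with smooth losses}\label{sec:sco}
We work in the convex setting of Hardt, Recht and Singer \cite{HRS}, on a bounded domain.

\begin{assumption}\label{as}
The set $\mathcal W$ is a closed convex subset of a separable Hilbert space and has diameter at most $1$. For each $z$, the function $\ell(z,\cdot)$ is convex with a $1$-Lipschitz gradient on the whole space, and $\|\nabla\ell(z,w)\|\le1$ for $w\in\mathcal W$.
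\end{assumption}

A problem with Lipschitz constant $L$, smoothness $\beta$ and diameter $D$ takes this form if the domain is divided by $D$ and the loss by $\max\{LD,\beta D^2\}$. We fix a minimizer $w^*$ of $R$ in $\mathcal W$ and a starting point $w_\circ\in\mathcal W$, and denote by $\Pi$ the projection onto $\mathcal W$. The optimal excess risk at confidence $1-\delta$ is of order
\[
\varepsilon=\sqrt{\log(1/\delta)/n},
\]
as long as $\varepsilon\le1$.

\subsection{High probability bound for gradient descent and regularized minimizers}
Projected gradient descent (PGD) with step size $\eta\le1$ and time $\tau=\eta T$ is defined by
\[
w_1=w_\circ,\qquad w_{t+1}=\Pi\big(w_t-\eta\nabla R_n(w_t)\big),\qquad \overline w=\frac1T\sum_{t=1}^Tw_t .
\]
Regularized ERM with parameter $1/\tau$ returns the minimizer $\overline w$ of $R_n(w)+\|w-w_\circ\|^2/(2\tau)$ in $\mathcal W$. Both algorithms are uniformly $O(\tau/n)$-stable \cite{BE,HRS}. By \eqref{eq:known}, their excess risk is at most of order
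\begin{equation}\label{eq:old}
\frac1\tau+\varepsilon+\tau\varepsilon^2 .
\end{equation}
This is the best published dimension-free bound that we know under Assumption~\ref{as}. The refinements in \cite{SST,LY} improve on it only when the optimal risk is small. The bound is optimal only for $\tau$ of order $1/\varepsilon$, and it is trivial for $\tau\ge1/\varepsilon^2$.

\begin{theorem}\label{th:gd}
Under Assumption~\ref{as}, each of these two algorithms satisfies, with probability at least $1-\delta$,
\[
R(\overline w)-R(w^*)\lesssim\frac1\tau+\varepsilon+\tau\varepsilon^3 .
\]
\end{theorem}

Thus both algorithms are deviation optimal in the entire range $1/\varepsilon\le\tau\le1/\varepsilon^2$, and their risk stays small until $\tau$ is of order $1/\varepsilon^3$. Even the usual tuning $\tau=\sqrt n$ benefits. For it, \eqref{eq:old} gives $\log(1/\delta)/\sqrt n$, whereas Theorem~\ref{th:gd} gives the sub-Gaussian rate $\sqrt{\log(1/\delta)/n}$ for all $\delta\ge e^{-\sqrt n}$. The bounded domain matters: without it, there is a lower bound of order $\tau/n$ \cite{ZTZ}.

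The theorem cannot be proved by showing that the algorithm is stable outside an exponentially rare event. Take $\ell(z,w)=-zw$ on $[-1/2,1/2]$, let the observations be random signs, and let $\tau=n$. With probability of order $n^{-1/2}$ the signs nearly cancel, and then one replacement moves the regularized minimizer by a constant. The gain comes from an orthogonality relation, Lemma~\ref{lem:cube}(b), which holds on average only. Theorem~\ref{th:main} lets us use this relation inside the failure event.

\subsection{Application to multi-pass stochastic gradient descent}
Stochastic gradient descent (SGD) uses $\nabla\ell(X_{i_t},w_t)$ in place of $\nabla R_n(w_t)$, with independent uniform indices $i_t$. For the standard step size $T^{-1/2}$ and $T\ge n$, uniform stability gives the rate $\sqrt T/n$ up to logarithms \cite{HRS,FV19}. This certifies a nearly optimal risk for only a few passes. For nonsmooth losses, SGD can in fact overfit after $O(n\log n)$ steps \cite{VKL}.

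\begin{theorem}\label{th:sgd}
Let Assumption~\ref{as} hold, and let $T\ge n$ and $\eta=T^{-1/2}$. With probability at least $1-\delta$ over the sample and the indices, the average of the SGD iterates satisfies
\[
R(\overline w)-R(w^*)\lesssim\Big(\frac1{\sqrt n}+\frac{\sqrt T}{n^{3/2}}\Big)\log^3\frac n\delta .
\]
\end{theorem}

The rate is therefore nearly optimal for any number of passes between $1$ and $n$.

\subsection{A lower bound at every confidence level}
Burla and Livni \cite{BL} showed that PGD can overfit at time $n^{3/2}$ on nonsmooth losses, and left the smooth case open. We adapt their idea of encoding the sample in a linear term, smooth the construction, and restrict it to an error correcting code.

\begin{proposition}\label{prop:lower}
Let $n\ge C$, $\eta\le1$, $\tau=\eta T\ge C\sqrt n$ and $\delta\in(0,1/2]$. There is a problem satisfying Assumption~\ref{as} on which, with probability at least $\delta$, PGD has
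\[
R(\overline w)-R(w^*)\ge c\min\Big\{1,\ \frac{\tau}{n^{3/2}}\Big(1+\frac{\log(1/\delta)}{\log n}\Big)\Big\}.
\]
\end{proposition}

So the term $\tau\varepsilon^3$ has the right dependence on $\tau$ and $n$, and the confidence has to enter it as a factor. We do not determine the exact power of $\log(1/\delta)$, which our bounds place between $1$ and $3/2$.

\section{Proofs}
The map $\Psi$ maximizes a randomly perturbed score, as in perturb-and-MAP sampling \cite{PY,HJ} and in random weighting \cite{BaS}. We fit its law to $Q$ by the usual construction of semi-discrete optimal transport \cite{AHA}. Transport maps have been used to build Stein kernels in continuous spaces \cite{Fathi}, and $\nu$ plays a similar role here.

We need two classical facts. The first is Pr\'ekopa's theorem \cite{Prekopa}: if $F(z,\phi)$ is a log-concave function of two finite-dimensional variables, then $\phi\mapsto\int F(z,\phi)\,dz$ is log-concave. The second is the Gumbel formula. Let $Z(v)-\ln P(v)$, for $v$ in a finite set, be independent with the log-concave density $\exp(-t-e^{-t})$. For any $m_v\in[-\infty,\infty)$, not all infinite,
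\begin{equation}\label{eq:gumbel}
\Pr\Big(u=\operatorname*{argmax}_v\,(Z(v)+m_v)\Big)=\frac{P(u)e^{m_u}}{\sum_vP(v)e^{m_v}} .
\end{equation}

The next lemma is a weighted form of a classical bound for uniform order statistics \cite{Daniels}. An estimate of the same kind underlies the fixed point count in \cite{NN1}.

\begin{lemma}\label{lem:gaps}
Let $r_1,\dots,r_n>0$ be independent, with $\Pr(r_i\le s)\le s$ for all $s\ge0$. Let $a_i\ge0$ and $\sum_ia_i^2\le\Gamma$, where $\Gamma>0$. With probability at least $1/2$, every nonempty set $I$ satisfies
\[
\sum_{i\in I}r_i>\frac1{8\Gamma}\Big(\sum_{i\in I}a_i\Big)^2 .
\]
\end{lemma}

We apply Theorem~\ref{th:main} through the following lemma. Its two parts are the conditional versions of the first moment identity and of the second moment calculation familiar from \cite{DW,FV18}.

\begin{lemma}\label{lem:cube}
Let $\mu$ be uniform on $\{-1,1\}^n$, and let $Q,K,\nu$ be as in Theorem~\ref{th:main}.
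\begin{enumerate}
\item[(a)] For every $b:\{-1,1\}^n\to\mathbb R^n$,
\[
\E_Q\sum_{i=1}^nb_i\le\nu\Big[\sum_{i\in I}\big(b_i(x)+b_i(y)\big)\Big]+\sqrt{2K\,\E_Q\|b\|^2}.
\]
\item[(b)] If $w,G_1,\dots,G_n$ map $\{-1,1\}^n$ to a Hilbert space and the range of $w$ has diameter at most $1$, then
\[
\Big|\nu\Big[\sum_{i\in I}\big\langle G_i(x)-G_i(y),w(x)-w(y)\big\rangle\Big]\Big|^2\le2\,\nu\Big[|I|\sum_{i=1}^n\|G_i(x)-G_i(y)\|^2\Big].
\]
\end{enumerate}
\end{lemma}

In the proofs of the risk bounds we symmetrize as follows. Draw $2n$ independent observations $X_i^{\pm1}$ from $P$, which we call the \emph{pairs}, and an independent uniform $\sigma\in\{-1,1\}^n$. Put $S(x)=(X_1^{x_1},\dots,X_n^{x_n})$. The training sample is $S=S(\sigma)$, and $S(-\sigma)$ is an independent copy of it.

\subsection{Proof of Lemma~\ref{lem:gaps}}
We may couple the $r_i$ with independent uniform variables $U_i\in[0,1]$ so that $r_i\ge U_i$. As $\theta>0$ decreases, the process
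\[
M_\theta=\sum_{i:\,a_i>0}a_i^2\,\frac{\one\{U_i\le\theta a_i\}}{\min\{1,\theta a_i\}}
\]
is a sum of independent nonnegative martingales, and its mean is at most $\Gamma$. By Doob's inequality, $\sup_\theta M_\theta\le2\Gamma$ with probability at least $1/2$. On this event, for every $\theta>0$,
\[
\sum_ia_i\one\{r_i\le\theta a_i\}\le\theta M_\theta\le2\Gamma\theta .
\]
Let $\alpha=\sum_{i\in I}a_i$. The claim is trivial if $\alpha=0$. Otherwise take $\theta=\alpha/(4\Gamma)$. The indices $i\in I$ with $r_i>\theta a_i$ have total weight at least $\alpha/2$, so $\sum_{i\in I}r_i>\theta\alpha/2=\alpha^2/(8\Gamma)$. \qed

\subsection{Proof of Theorem~\ref{th:main}}
We may assume that each $P_j$ has full support. Let $A$ be the support of $Q$. Let $Z_j=(Z_j(v))_v$ be independent Gumbel vectors as in \eqref{eq:gumbel}, with $P_j$ in place of $P$. For $\phi\in\mathbb R^A$ define
\[
s_x=\phi(x)+\sum_{j=1}^nZ_j(x_j),\qquad\Psi_\phi(Z)=\operatorname*{argmax}_{x\in A}s_x,\qquad\pi_x(\phi)=\Pr(\Psi_\phi(Z)=x).
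\]
For each $\phi$, ties have probability zero.

\paragraph{Step 1: choice of $\phi$.}
The convex function $J(\phi)=\E\max_xs_x-\sum_xQ(x)\phi(x)$ has partial derivatives $\pi_x(\phi)-Q(x)$. It is unchanged when a constant is added to $\phi$, and
\[
J(\phi)\ge\min_AQ\cdot(\max\phi-\min\phi)+\min_{x\in A}\sum_j\E Z_j(x_j).
\]
So $J$ has a minimizer $\phi_*$, and $\pi_x(\phi_*)=Q(x)$ for all $x\in A$. We set $\Psi=\Psi_{\phi_*}$.

\paragraph{Step 2: resampling is differentiation.}
Fix $\phi$ and $j$, and condition on $(Z_i)_{i\ne j}$. For each value $v$, let $m_v$ be the maximum of $s_x-Z_j(v)$ over $x\in A$ with $x_j=v$, and let $\psi(v)$ be the maximizer. If there is no such $x$, put $m_v=-\infty$. These objects do not depend on $Z_j$. By \eqref{eq:gumbel}, $\Psi_\phi(Z)=\psi(V)$, where $V$ has the conditional law $\theta(v)\propto P_j(v)e^{m_v}$. Redrawing $Z_j$ redraws $V$. In particular, if the $j$-th coordinate of the output does not change, then nothing changes. For $x,y\in A$ with $x_j\ne y_j$,
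\begin{equation}\label{eq:joint}
\Pr\big(\Psi_\phi(Z)=x,\ \Psi_\phi(Z^{(j)})=y\big)=\E\big[\one\{\psi(x_j)=x,\ \psi(y_j)=y\}\,\theta(x_j)\theta(y_j)\big].
\end{equation}
We also have $\pi_x(\phi)=\E[\one\{\psi(x_j)=x\}\theta(x_j)]$. The variable $\phi(y)$ enters this expression only through $m_{y_j}$, which is a $1$-Lipschitz function of it, with derivative $\one\{\psi(y_j)=y\}$ almost surely. Moreover, $\partial\theta(x_j)/\partial m_{y_j}=-\theta(x_j)\theta(y_j)$. By dominated convergence, \eqref{eq:joint} equals
\[
-\frac{\partial\pi_x(\phi)}{\partial\phi(y)},
\]
and it is continuous in $\phi$. This derivative does not involve $j$. We call its value at $\phi_*$ $\nu(x,y)$, and put $\nu=0$ outside $A\times A$. The function $\nu$ is symmetric because $(Z,Z^{(j)})$ is exchangeable. This proves (i). We record that, for functions $F_j$ vanishing on the diagonal,
\begin{equation}\label{eq:sum}
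\sum_{j=1}^n\E F_j(Y,Y^{(j)})=\nu\Big[\sum_{j\in I}F_j(x,y)\Big].
\end{equation}

\paragraph{Step 3: an inequality for arbitrary costs.}
The set of pairs $(Z,\phi)$ with $s_x\ge s_y$ for all $y\in A$ is convex, and $Z$ has a log-concave density. By Pr\'ekopa's theorem, $\ln\pi_x$ is concave. It depends only on the differences $\phi(y)-\phi(x)$, and by Step 2 it is continuously differentiable in them. Let $\kappa$ be any real function on $A\times A$ with $\kappa(x,x)=0$. The tangent inequality at $\phi_*$, evaluated at the point $\kappa(x,\cdot)\in\mathbb R^A$, reads
\[
\ln\pi_x\big(\kappa(x,\cdot)\big)\le\ln Q(x)-\frac1{Q(x)}\sum_{y\ne x}\nu(x,y)\big(\kappa(x,y)-\phi_*(y)+\phi_*(x)\big).
\]
Multiply by $Q(x)$ and sum over $x$. Since $\nu$ is symmetric, the unknown function $\phi_*$ cancels, and we obtain
\begin{equation}\label{eq:master}
\nu[\kappa]\le K+\sum_{x\in A}Q(x)\ln\frac{\mu(x)}{\pi_x(\kappa(x,\cdot))}.
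\end{equation}

\paragraph{Step 4: linear costs.}
Take $\kappa(x,y)=\sum_j\big(f_j(x,y_j)-f_j(x,x_j)\big)$ for arbitrary real functions $f_j$. If each $x_j$ maximizes $Z_j(v)+f_j(x,v)$ over $v$, then $x$ has the largest score for $\phi=\kappa(x,\cdot)$. By \eqref{eq:gumbel},
\[
\pi_x(\kappa(x,\cdot))\ge\mu(x)\prod_{j}\frac{e^{f_j(x,x_j)}}{\sum_vP_j(v)e^{f_j(x,v)}} .
\]
Now \eqref{eq:sum} and \eqref{eq:master} give
\[
\sum_j\E\Big[f_j(Y,Y_j^{(j)})-\ln\sum_vP_j(v)e^{f_j(Y,v)}\Big]\le K .
\]
Taking the supremum over each $f_j(x,\cdot)$ proves (ii), by the Donsker--Varadhan formula.

\paragraph{Step 5: quadratic costs.}
We may assume $\Gamma>0$. Take $\kappa(x,y)=\big(\sum_{i\in I}a_i(x)\big)^2/(8\Gamma)$. Fix $x\in A$ and put $r_i=Z_i(x_i)-\max_{v\ne x_i}Z_i(v)$. By \eqref{eq:gumbel}, for $s\ge0$,
\[
\Pr(r_i>s)=\frac{P_i(x_i)}{P_i(x_i)+(1-P_i(x_i))e^s}\ge P_i(x_i)e^{-s},
\]
with equality at $s=0$. So all the $r_i$ are positive with probability $\mu(x)$, and given this event they satisfy the assumptions of Lemma~\ref{lem:gaps}. For $\phi=\kappa(x,\cdot)$ we have $s_x-s_y\ge\sum_{i\in I}r_i-\kappa(x,y)$. The lemma therefore gives $\pi_x(\kappa(x,\cdot))\ge\mu(x)/2$, and \eqref{eq:master} yields $\nu[\kappa]\le K+\ln2$. This is the general form of (iii). With $a_i=1$ and \eqref{eq:sum} we get
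\begin{equation}\label{eq:size}
\sum_j\E|I(Y,Y^{(j)})|=\nu\big[|I|^2\big]\le8n(K+1),
\end{equation}
which completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:cube}}
(a) Write $\Pr(Y_j^{(j)}\ne Y_j\mid Y=x)=\frac12+e_j(x)$. Property (ii) and Pinsker's inequality give $\E_Q\|e\|^2\le K/2$. By (i),
\[
\nu\Big[\sum_{i\in I}\big(b_i(x)+b_i(y)\big)\Big]=2\,\nu\Big[\sum_{i\in I}b_i(x)\Big]=\E_Q\sum_i(1+2e_i)b_i ,
\]
and the Cauchy--Schwarz inequality gives the claim.

(b) Regard $w$ and $G_i$ as functions of $Z$, and mark their values at $Z^{(j)}$ by a superscript. Let $D_jF=F-\E_{Z_j}F$. Since the $Z_j$ are independent, the $D_j$ are commuting orthogonal projections in $L_2$. Hence
\[
\E\Big\|\sum_jD_jG_j\Big\|^2=\sum_{i,j}\E\langle D_jG_i,D_iG_j\rangle\le\sum_{i,j}\E\|D_jG_i\|^2=\frac12\sum_{i,j}\E\|G_i-G_i^{(j)}\|^2 .
\]
For a fixed point $w_0$ in the range of $w$ we have $\|w-w_0\|\le1$ and
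\[
\sum_j\E\langle G_j-G_j^{(j)},w-w^{(j)}\rangle=2\,\E\Big\langle\sum_jD_jG_j,\,w-w_0\Big\rangle .
\]
Apply the Cauchy--Schwarz inequality and rewrite both sides using \eqref{eq:sum}. \qed

\subsection{Proof of Theorem~\ref{th:stab}}
In part (a), put $f(s,z)=\ell(z,w_n(s))$. In part (b), put $f(s,z)=\ell(z,w_n(s))-\E\ell(z,w_n')$, where $w_n'$ is an independent copy of $w_n$. In both cases $f$ is bounded. Define
\[
\xi=\int f(S,z)\,dP(z)-\frac1n\sum_if(S,X_i),\qquad b_i(x)=f(S(x),X_i^{-x_i})-f(S(x),X_i^{x_i}).
\]
In both cases \eqref{eq:onesided} holds and gives $\sum_{i\in I}(b_i(x)+b_i(y))\le2\gamma|I|^2$, as the centering terms cancel.

Let $A$ be an event determined by $S$, with $\Pr(A)=e^{-p}$. Let $Q$ be the law of $\sigma$ given $A$ and the pairs. Its divergence from the uniform law is $K=-\ln\Pr(A\mid\text{pairs})$, and $\E[K\mid A]\le p$ by Jensen's inequality. Lemma~\ref{lem:cube}(a) and \eqref{eq:size} give
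\[
\E_Q\sum_ib_i\le16\gamma n(K+1)+\sqrt{2K\,\E_Q\|b\|^2}.
\]
We average over the pairs, given $A$. Since $S(-\sigma)$ is independent of $S$,
\begin{equation}\label{eq:cond}
\E[\xi\mid A]\le16\gamma(p+1)+\sqrt{\frac{2p}n}\,\Big(\frac1n\sum_i\E[b_i(\sigma)^2\mid A]\Big)^{1/2}.
\end{equation}
Suppose that the right side is at most $B(p)$ for all such events, with $B$ nondecreasing. Then the event $\{\xi>B(\ln(1/\delta))\}$ has probability at most $\delta$, as otherwise it would itself violate \eqref{eq:cond}. Part (a) follows because $|b_i|\le M$.

In part (b), the bounded differences inequality shows that $f(S,z)$ is centered and sub-Gaussian with variance proxy $n\gamma^2$, for each fixed $z$. If we redraw the $i$-th observation in the first argument of $f(S,X_i)$, its value changes by at most $\gamma$ and its two arguments become independent. Hence $\E\exp(b_i(\sigma)^2/(Cn\gamma^2))\le2$, where we leave aside the trivial case $\gamma=0$, $f=0$. Jensen's inequality gives $\E[b_i(\sigma)^2\mid A]\le Cn\gamma^2(p+1)$. So $\xi\lesssim\gamma\log(1/\delta)$ with probability at least $1-\delta$. Finally,
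\[
R(w_n)-\E R(w_n)=\xi+R_n(w_n)-\E[R_n(w_n')\mid S]\le\xi+\deltaopt ,
\]
and the standard bound in expectation gives $\E R(w_n)\le\E R_n(w_n)+\gamma\le\inf_{\mathcal W}R+\E\deltaopt+\gamma$. \qed

\subsection{A general bound for smooth losses}
Let Assumption~\ref{as} hold. Consider an algorithm that computes points $w_1,\dots,w_T\in\mathcal W$, possibly using independent randomness, and returns their average $\overline w$. Let $w_t(x)$ be the points computed from $S(x)$, with the same randomness for all $x$, and put $G_{t,i}(x)=\nabla\ell(X_i^{x_i},w_t(x))$. For two sign vectors $x,y$ define
\begin{gather*}
\rho_t=\|w_t(x)-w_t(y)\|,\qquad\rho^2=\frac1T\sum_{t=1}^T\rho_t^2,\qquad q_t^2=\frac1n\sum_{i\notin I}\|G_{t,i}(x)-G_{t,i}(y)\|^2,\\
\alpha_t=\frac1n\sum_{i\in I}\big\langle G_{t,i}(y)-G_{t,i}(x),\,w_t(x)-w_t(y)\big\rangle .
\end{gather*}
Note that $|\alpha_t|\le2|I|/n$. Fix deterministic numbers $m\ge1$, $\tau>0$, $\zeta\ge0$ and $\omega_1,\dots,\omega_T\in[0,4]$. We call $x$ \emph{regular} if, for all $y$,
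\begin{equation}\label{eq:regular}
\frac1T\sum_{t=1}^Tq_t^2\le\frac{m|I|}n\qquad\text{and}\qquad\rho^2\le\frac\tau T\sum_{t=1}^T\omega_t\alpha_t+\frac{\zeta|I|^2}n .
\end{equation}

\begin{proposition}\label{prop:general}
Let $p\ge1$ and $\Delta\ge0$. Suppose that, with probability at least $1-4e^{-p}$, the vector $\sigma$ is regular and $\frac1T\sum_tR_n(w_t)-R_n(w^*)\le\Delta$. Then, with probability at least $1-19e^{-p}$,
\[
R(\overline w)-R(w^*)\lesssim r:=\Delta+3\sqrt{\frac pn}+\frac pn\Big(1+\tau\sqrt{\frac{mp}n}+\zeta p\Big).
\]
\end{proposition}

\begin{proof}
Let $h(z,w)=\ell(z,w)-\ell(z,w^*)-\langle\nabla\ell(z,w^*),w-w^*\rangle$. This function is nonnegative with a $1$-Lipschitz gradient, so $\|\nabla h\|^2\le2h$. Hence $\sqrt h$ is $1$-Lipschitz in $w$, and $h\le1$ on $\mathcal W$. Define $u_i,v_i\ge0$ by
\[
u_i(x)^2=\frac1T\sum_th\big(X_i^{x_i},w_t(x)\big),\qquad v_i(x)^2=\frac1T\sum_th\big(X_i^{-x_i},w_t(x)\big),
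\]
and put $U=\frac1n\sum_iu_i^2$ and $V=\frac1n\sum_iv_i^2$. These are the training and the held-out averages of $h$.

\emph{Step 1: the conditional argument.} Fix the pairs and the randomness of the algorithm. We claim that there is an absolute constant $\Lambda\ge4$ with the following property. If $p'\ge1$ and
\begin{equation}\label{eq:rprime}
r'\ge\frac{p'}n\Big(1+\tau\sqrt{\frac{mp'}n}+\zeta p'\Big),
\end{equation}
then the set $A$ of regular $x$ with $U(x)\le r'$ and $\Lambda r'\le V(x)\le4\Lambda r'$ has density less than $e^{-p'}$ in $\{-1,1\}^n$.

Suppose not, and apply Theorem~\ref{th:main} to the uniform law $Q$ on $A$. Then $K+1\le2p'$, so $\nu[|I|^2]\le16np'$. By regularity,
\[
\frac1T\sum_t\sum_{i=1}^n\|G_{t,i}(x)-G_{t,i}(y)\|^2\le(m+4)|I|\le5m|I| .
\]
Apply Lemma~\ref{lem:cube}(b) for each $t$, and then the Cauchy--Schwarz inequality over $t$:
\[
\frac1T\sum_t\big|\nu[\alpha_t]\big|\le\frac1n\sqrt{10m\,\nu[|I|^2]}\lesssim\sqrt{\frac{mp'}n}.
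\]
The second inequality in \eqref{eq:regular} now gives
\begin{equation}\label{eq:energy}
1+\nu[\rho^2]\lesssim1+\tau\sqrt{\frac{mp'}n}+\zeta p'\le\frac{nr'}{p'} .
\end{equation}
Set $a_i=u_i+v_i$ and $b_i=v_i^2-u_i^2$. Then $|b_i|\le a_i$, and on $A$ we have $\|a\|^2\le2n(U+V)\le\Gamma:=10\Lambda nr'$. For $i\in I$, the numbers $v_i(x)$ and $u_i(y)$ refer to the same observation. The Lipschitz property of $\sqrt h$ and the triangle inequality in $\mathbb R^T$ give $|v_i(x)-u_i(y)|\le\rho$, and likewise with $x$ and $y$ exchanged. Therefore
\[
b_i(x)+b_i(y)\le\rho\,\big(a_i(x)+a_i(y)\big),\qquad i\in I .
\]
By Lemma~\ref{lem:cube}(a), the symmetry of $\nu$, the Cauchy--Schwarz inequality, Theorem~\ref{th:main}(iii) and \eqref{eq:energy},
\[
(\Lambda-1)nr'\le\E_Q\sum_ib_i\le2\sqrt{\nu[\rho^2]}\sqrt{16\Gamma p'}+\sqrt{2\Gamma p'}\le C\sqrt\Lambda\,nr' .
\]
This is impossible for a large absolute $\Lambda$, which proves the claim.

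The values $(p',r')=(2^kp,4^kr)$ satisfy \eqref{eq:rprime} for all integers $k\ge0$. Summing over $k$, we get
\begin{equation}\label{eq:peeled}
\Pr\big(\sigma\text{ is regular},\ U(\sigma)\le r,\ V(\sigma)\ge\Lambda r\big)\le2e^{-p}.
\end{equation}

\emph{Step 2: passing to the risk.} Let $g=\nabla R_n(w^*)-\nabla R(w^*)$. Since $\E\|g\|\le n^{-1/2}$, the bounded differences inequality gives $\|g\|\le3\sqrt{p/n}$ with probability at least $1-e^{-p}$. Put $L=\langle\nabla R(w^*),\overline w-w^*\rangle$, which is nonnegative by the optimality of $w^*$. By the definition of $h$,
\[
U(\sigma)+L=\frac1T\sum_tR_n(w_t)-R_n(w^*)-\langle g,\overline w-w^*\rangle .
\]
So, with probability at least $1-5e^{-p}$, the vector $\sigma$ is regular and $U(\sigma)+L\le r$. With \eqref{eq:peeled}, this gives $\Pr(V(\sigma)\ge\Lambda r)\le7e^{-p}$.

Given $S$ and the randomness of the algorithm, $V(\sigma)$ is an average of $n$ independent variables in $[0,1]$ with mean $H=\frac1T\sum_t\int h(z,w_t)\,dP(z)$. If $H\ge2\Lambda r$, then $H\ge8/n$, and by Chebyshev's inequality $V(\sigma)\ge H/2$ with conditional probability at least $1/2$. Hence $\Pr(H\ge2\Lambda r)\le14e^{-p}$. By convexity $R(\overline w)-R(w^*)\le H+L$, and the proposition follows.
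\end{proof}

\subsection{Proof of Theorem~\ref{th:gd}}
Let $p=\ln(19/\delta)$. The excess risk is at most $1$, so we may assume $p\le n$. For $i\notin I$, the runs on $S(x)$ and $S(y)$ use the same loss, and the co-coercivity of the gradient of a smooth convex function gives
\begin{equation}\label{eq:coco}
\big\langle G_{t,i}(x)-G_{t,i}(y),\,w_t(x)-w_t(y)\big\rangle\ge\|G_{t,i}(x)-G_{t,i}(y)\|^2 .
\end{equation}

For regularized ERM, take $T=1$ and let $w_1$ be the minimizer. Adding the first order optimality conditions for the two samples and using \eqref{eq:coco}, we get $\rho^2/\tau+q_1^2\le\alpha_1\le2|I|/n$. So every $x$ is regular with $m=2$, $\omega_1=1$ and $\zeta=0$, and we can take $\Delta=1/(2\tau)$.

For PGD, the two empirical gradients differ by at most $q_t+2|I|/n$ in norm. The square of this number is at most $\frac32q_t^2+12|I|^2/n^2$. Since $\Pi$ is nonexpansive and $\eta\le1$, inequality \eqref{eq:coco} gives
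\[
\rho_{t+1}^2\le\rho_t^2-\frac\eta2q_t^2+2\eta\alpha_t+\frac{12\eta|I|^2}{n^2},\qquad\rho_1=0 .
\]
Summing over $t\le T$ gives the first inequality in \eqref{eq:regular} with $m=32$. Summing with the weights $1-t/T$ gives the second, with $\omega_t=2(1-t/T)$ and $\zeta=12\tau/n$. The standard descent inequality
\[
R_n(w_{t+1})-R_n(w^*)\le\frac{\|w_t-w^*\|^2-\|w_{t+1}-w^*\|^2}{2\eta},
\]
together with $R_n(w_1)-R_n(w^*)\le1$, allows $\Delta=2/\tau$.

In both cases Proposition~\ref{prop:general} applies with $r\lesssim1/\tau+\sqrt{p/n}+\tau(p/n)^{3/2}$. \qed

\subsection{Proof of Theorem~\ref{th:sgd}}
Let $p=\ln(19/\delta)$, $m_0=p+\ln(2n)$ and $\tau=\eta T=\sqrt T$. Condition on the pairs and on $\sigma=x$, and fix $y\ne x$. Put $J_t=\one\{i_t\in I\}$ and
\[
\widehat q_t^{\,2}=(1-J_t)\|G_{t,i_t}(x)-G_{t,i_t}(y)\|^2,\qquad\widehat\alpha_t=J_t\big\langle G_{t,i_t}(y)-G_{t,i_t}(x),\,w_t(x)-w_t(y)\big\rangle .
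\]
Given the earlier indices, these three variables have means $|I|/n$, $q_t^2$ and $\alpha_t$. By \eqref{eq:coco},
\begin{equation}\label{eq:sgdrec}
\rho_{t+1}^2\le\rho_t^2-\eta\,\widehat q_t^{\,2}+2\eta\widehat\alpha_t+4\eta^2J_t .
\end{equation}
We use the following form of Freedman's inequality \cite{Freedman}. If $d_t$ are martingale differences with $|d_t|\le4$, and $\lambda\in(0,1/4]$ is fixed, then with probability at least $1-e^{-k}$,
\[
\sum_td_t\le\lambda\sum_t\E[d_t^2\mid\text{past}]+\frac k\lambda .
\]
Take $k=p+|I|\ln(2n)\le m_0|I|$, so that $\sum_{y\ne x}e^{-k}\le e^{-p}$. We apply the inequality to $J_t-|I|/n$ with $\lambda=1/4$, to $q_t^2-\widehat q_t^{\,2}$ with $\lambda=1/8$, and to $(1-t/T)(\widehat\alpha_t-\alpha_t)$ with $\lambda=\min\{1/4,\,n/(16\tau|I|)\}$. The conditional variances are at most $|I|/n$, $4q_t^2$ and $4\rho_t^2|I|/n$. Recall that $T\ge n$ and $\eta\tau=1$. With probability at least $1-3e^{-p}$, for all $y$ simultaneously,
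\begin{gather*}
\sum_tJ_t\le\frac{6m_0T|I|}n,\qquad\sum_tq_t^2\le2\sum_t\widehat q_t^{\,2}+16k,\\
2\eta\sum_t\Big(1-\frac tT\Big)(\widehat\alpha_t-\alpha_t)\le\frac{\rho^2}2+8\eta k+\frac{32k|I|}n .
\end{gather*}
Summing \eqref{eq:sgdrec} and using $\widehat\alpha_t\le2J_t$ gives $\sum_t\widehat q_t^{\,2}\le8\sum_tJ_t$. So the first inequality in \eqref{eq:regular} holds with $m=Cm_0$. Summing \eqref{eq:sgdrec} with the weights $1-t/T$ gives
\[
\rho^2\le4\eta\sum_t\Big(1-\frac tT\Big)\alpha_t+Cm_0\Big(\eta|I|+\frac{|I|^2}n\Big).
\]
As $\eta\le n^{-1/2}$, the second inequality in \eqref{eq:regular} holds with $\omega_t=4(1-t/T)$ and $\zeta=Cm_0\sqrt n$.

Finally, the regret bound of online gradient descent gives $\sum_t\langle G_{t,i_t}(x),w_t(x)-w^*\rangle\le\sqrt T$. By convexity and Azuma's inequality we can take $\Delta=4\sqrt{p/T}$, outside an event of probability $e^{-p}$. Proposition~\ref{prop:general} applies with $r\lesssim m_0^3(n^{-1/2}+\sqrt T\,n^{-3/2})$. \qed

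\subsection{Proof of Proposition~\ref{prop:lower}}
We construct a problem with gradient bound $4$, smoothness $2$ and diameter at most $9$. This is enough: the loss $\ell(z,9w)/162$ on $\mathcal W/9$ satisfies Assumption~\ref{as}, and PGD on it with step $2\eta$ reproduces the rescaled trajectory.

Let $P$ be uniform on $\{1,\dots,n^2\}$ and let $k=1+\lfloor\ln(1/(2\delta))/(3\ln n)\rfloor$. Let $\mathcal C$ be a maximal family of $n$-element subsets with $|B\setminus B'|\ge k$ for distinct $B,B'\in\mathcal C$. At most $n^{3(k-1)}$ subsets lie within $k-1$ swaps of a given one, so $\mathcal C$ contains a fraction at least $2\delta$ of all $n$-element subsets. The sample has no repetitions with probability at least $1/2$. Hence it forms a set $B\in\mathcal C$ with probability at least $\delta$, and we work on this event.

Put $s^2=\min\{1,k\tau/(2n^{3/2})\}$ and $\lambda=s\sqrt n/\tau\le s$, so that $\lambda(s+\lambda)\le k/n$. Let $\mathcal W$ consist of the points $w=(u,v)\in\mathbb R^{n^2}\times\mathbb R^{\mathcal C}$ with $\|u\|\le4$ and $\|v\|\le1$, and let $w_\circ=0$. For $B'\in\mathcal C$, let $u_{B'}=\one_{B'}/\sqrt n$, let $e_{B'}$ be the corresponding basis vector of $\mathbb R^{\mathcal C}$, and put $g_{B'}=(u_{B'},-\lambda e_{B'})$. Define
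\[
\varphi(w)=\max\Big\{0,\ \max_{B'\in\mathcal C}\langle g_{B'},w\rangle-1\Big\},\qquad\Phi(w)=\min_{w'}\Big(\varphi(w')+\frac12\|w-w'\|^2\Big).
\]
The Moreau envelope $\Phi$ is convex, nonnegative and $\sqrt2$-Lipschitz, its gradient is $1$-Lipschitz, and $\Phi(0)=0$. The loss
\[
\ell(z,w)=\frac12\sum_{B'\in\mathcal C:\,z\notin B'}v_{B'}^2-2u_z+\frac{\Phi(w)}{\sqrt n}
\]
therefore has the stated constants.

We claim that at $w=(au_B,be_B)$, with $a\ge0$ and $0\le b\le s$, we have $\nabla\Phi(w)=\theta g_B$, where $\theta$ is the projection of $(a-\lambda b-1)/(1+\lambda^2)$ onto $[0,1]$. Indeed, $w'=w-\theta g_B=(a'u_B,b'e_B)$ is the proximal point for the function $\max\{0,\langle g_B,\cdot\rangle-1\}$, which lies below $\varphi$. It suffices to check that the two functions agree at $w'$. For $B'\ne B$ we have $\langle g_{B'},w'\rangle=a'\langle u_{B'},u_B\rangle$ and $0\le\langle u_{B'},u_B\rangle\le1-k/n$. If $a'\le1$, then $\langle g_{B'},w'\rangle\le1$. If $a'>1$, then $b'\le s+\lambda$ gives
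\[
\langle g_{B'},w'\rangle\le a'-k/n\le a'-\lambda b'=\langle g_B,w'\rangle .
\]
This proves the claim.

At such points the quadratic part of the loss has zero gradient for every $z\in B$. By induction, the iterates are $w_t=(a_tu_B,b_te_B)$, where $a_1=b_1=0$ and
\[
a_{t+1}=\min\Big\{4,\ a_t+\frac{\eta(2-\theta_t)}{\sqrt n}\Big\},\qquad b_{t+1}=b_t+\frac{s\theta_t}T\le s .
\]
After at most $5\sqrt n/\eta$ steps we have $a_t=4$, and from then on $\theta_t=1$. Since $\tau\ge C\sqrt n$, the average of the $b_t$ is at least $s/4$. A fresh observation lies outside $B$ with probability $1-1/n$, so
\[
R(\overline w)-R(w^*)\ge R(\overline w)-R(0)\ge\Big(1-\frac1n\Big)\frac{s^2}{32}-\frac8{n^{3/2}}\ge cs^2 .
\]
The last step uses $s^2\ge1/n$ and $n\ge C$. The definitions of $s$ and $k$ give the result. \qed

{\small
\begin{thebibliography}{99}
\bibitem{AHA} F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica}, 20, 1998.
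\bibitem{BaS} A. Barvinok and A. Samorodnitsky. Random weighting, asymptotic counting, and inverse isoperimetry. \emph{Israel J. Math.}, 158, 2007.
\bibitem{BCS} I. Benjamini, G. Cohen, and I. Shinkar. Bi-Lipschitz bijection between the Boolean cube and the Hamming ball. \emph{Israel J. Math.}, 212, 2016.
\bibitem{BS} L. Boczkowski and I. Shinkar. On mappings on the hypercube with small average stretch. \emph{Combin. Probab. Comput.}, 32, 2023.
\bibitem{BE} O. Bousquet and A. Elisseeff. Stability and generalization. \emph{JMLR}, 2, 2002.
\bibitem{BKZ} O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In \emph{COLT}, 2020.
\bibitem{BL} T. Burla and R. Livni. All ERMs can fail in stochastic convex optimization: Lower bounds in linear dimension. arXiv:2602.08350, 2026.
\bibitem{Daniels} H. E. Daniels. The statistical theory of the strength of bundles of threads. I. \emph{Proc. Roy. Soc. London A}, 183, 1945.
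\bibitem{DW} L. Devroye and T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. \emph{IEEE Trans. Inform. Theory}, 25, 1979.
\bibitem{Dew} P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.
\bibitem{Fathi} M. Fathi. Stein kernels and moment maps. \emph{Ann. Probab.}, 47, 2019.
\bibitem{FV18} V. Feldman and J. Vondr\'ak. Generalization bounds for uniformly stable algorithms. In \emph{NeurIPS}, 2018.
\bibitem{FV19} V. Feldman and J. Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In \emph{COLT}, 2019.
\bibitem{Freedman} D. Freedman. On tail probabilities for martingales. \emph{Ann. Probab.}, 3, 1975.
\bibitem{HRS} M. Hardt, B. Recht, and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016.
\bibitem{HJ} T. Hazan and T. Jaakkola. On the partition function and random maximum a-posteriori perturbations. In \emph{ICML}, 2012.
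\bibitem{KZ} Y. Klochkov and N. Zhivotovskiy. Stability and deviation optimal risk bounds with convergence rate $O(1/n)$. In \emph{NeurIPS}, 2021.
\bibitem{LY} Y. Lei and Y. Ying. Fine-grained analysis of stability and generalization for stochastic gradient descent. In \emph{ICML}, 2020.
\bibitem{Marton} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 32, 1986.
\bibitem{NN1} T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
\bibitem{NN2} T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.
\bibitem{PY} G. Papandreou and A. Yuille. Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models. In \emph{ICCV}, 2011.
\bibitem{Prekopa} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)}, 34, 1973.
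\bibitem{RW} W. Rogers and T. Wagner. A finite sample distribution-free performance bound for local discrimination rules. \emph{Ann. Statist.}, 6, 1978.
\bibitem{SSSS} S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan. Learnability, stability and uniform convergence. \emph{JMLR}, 11, 2010.
\bibitem{SST} N. Srebro, K. Sridharan, and A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.
\bibitem{VKL} S. Vansover-Hager, T. Koren, and R. Livni. Rapid overfitting of multi-pass stochastic gradient descent in stochastic convex optimization. arXiv:2505.08306, 2025.
\bibitem{ZTZ} P. Zhang, J. Teng, and J. Zhang. Lower generalization bounds for GD and SGD in smooth stochastic convex optimization. arXiv:2303.10758, 2023.
\end{thebibliography}
}

\end{document}
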